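# ON THE LARGEST POSSIBLE BENEFIT OF TIME OF FLIGHT INFORMATION IN PLANAR POSITRON EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhang (1992) showed that, for two density estimation problems in idealised planar PET, time-of-flight information can improve constants but not convergence rates. We study its largest benefit over all problems. In the same model, with Poisson counts and normal timing errors of standard deviation $\sigma\le1$, let $N(n)$ be the number of conventional counts needed to match the minimax accuracy of $n$ time-of-flight counts, within a fixed factor, for every subclass of densities and every bounded Hilbert-valued target. For densities between $a\le1/4$ and a fixed $b\ge2$ times the uniform density, we prove $N(n)\asymp\sigma^{-1}n\min(n,1/a)$. Thus no rate can change when the density is bounded above and below. When it may vanish, time of flight can square the effective number of counts, and it improves the rate in a fixed problem from $n^{-1/4}$ to $n^{-1/2}$. For arbitrary densities and fixed $\sigma$, $N(n)$ lies between constant multiples of $n^2$ and $n^2\log^2n$. When the lines carry a normal transverse error of fixed standard deviation $\tau$, a case in which Zhang left the benefit open, $N(n)=n(1+\tau^2/\sigma^2)^{(1+o(1))\log n/\log\log n}$.

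*Key words and phrases:* Comparison of experiments, effective sample size, minimax, Radon transform, singular integral, time of flight.

## 1. Introduction

A conventional PET scanner reports a line through each emission. A time-of-flight (TOF) scanner also reports a noisy position on that line. Zhang (1992) asked how much this position is worth. For integrated and pointwise squared error over Lipschitz classes he found the optimal rate $n^{-2p/(2p+3)}$, which Bickel and Ritov (1990) had attained without TOF.

This leaves open whether other classes, or other features of the image, benefit more. Zhang also pointed out that the benefit was unknown when the lines are observed only approximately. We treat both questions by comparing the two experiments directly, without fixing a smoothness class or a target.

### 1.1. The two experiments

Let $D$ be the unit disc. For $0\le\theta<\pi$ put $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$. The line $\ell=(\theta,s)$ consists of the points $se_\theta^\perp+ue_\theta$, and lines carry the measure $d\ell=ds\,d\theta/\pi$. For $h$ supported in $D$, write $h_\ell(u)=h(se_\theta^\perp+ue_\theta)$ and

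$$Rh(\ell)=\int h_\ell(u)\,du,\qquad Th(\ell,t)=(\phi_\sigma\star h_\ell)(t),\tag{1.1}$$

where $\phi_\sigma$ is the $N(0,\sigma^2)$ density and $\sigma$ is known.

**Model A (exact lines).** If emissions have density $g$, a conventional event has density $Rg$ and a TOF event has density $Tg$. We take $0<\sigma\le1$. This is Zhang's model (1.1).

**Model B (approximate lines).** In both experiments an independent $N(0,\tau^2)$ error is added to $s$, with $\sigma,\tau>0$ known. We again write $R$ and $T$ for the resulting operators. This is the model of Snyder, Thomas and Ter-Pogossian (1981), as described in Zhang's Section 4.4.

For $W=R$ or $T$, "$n$ counts" means a Poisson process with intensity $nWg$.

### 1.2. The problem

*How many conventional counts are needed to do everything that can be done with $n$ TOF counts?*

Section 2 makes the question precise and Section 3 states the answers. Section 4 relates them to earlier work. The proofs are in Section 5.

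## 2. The Equivalent Number of Counts

### 2.1. Problems

Let $\mathcal G$ be a set of densities on $D$. A *problem in $\mathcal G$* consists of a subset $\mathcal F\subset\mathcal G$ and a bounded map $\psi$ from $\mathcal F$ into a separable real Hilbert space. We assume no convexity of $\mathcal F$, and no linearity or continuity of $\psi$. Estimators may be randomised. The *minimax risk* and the *minimax accuracy* with $n$ counts from $W$ are

$$M_W(n)=\inf_{\hat\psi}\sup_{g\in\mathcal F}E_g\|\hat\psi-\psi(g)\|^2,$$

$$r_W(n)=\inf\Big\{\varepsilon>0:\ \text{some }\hat\psi\text{ has }\sup_{g\in\mathcal F}P_g(\|\hat\psi-\psi(g)\|>\varepsilon)\le\tfrac14\Big\}.$$

This covers real functionals, composite tests ($\psi=\pm1$), and estimation of $g$ in $L_2$ or Hellinger distance. It also covers $L_1$ distance, by taking $\psi(g)$ to be the indicator of the region under the graph of $g$.

### 2.2. Definition

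Since $t$ can be discarded, $M_T(n)\le M_R(n)$ and $r_T(n)\le r_R(n)$. In the other direction, define the *equivalent number of counts*

$$N(n;\mathcal G)=\inf\{N:\ r_R(N)\le30\,r_T(n)\text{ for every problem in }\mathcal G\}.\tag{2.1}$$

It increases with $\mathcal G$. Any constant larger than 30 gives the same theorems, because our lower bounds come from tests with $r_T(n)=0<r_R(N)$.

Let $\mathcal G_{\rm all}$ be the set of all densities on $D$, and let $g_*=1_D/\pi$. For $0\le a\le1\le b$ put

$$\mathcal G_{a,b}=\{g\in\mathcal G_{\rm all}:\ ag_*\le g\le bg_*\}.$$

## 3. Properties of the Equivalent Number of Counts

Theorems 1–4 concern Model A and Theorem 5 concerns Model B.

### 3.1. Bounded densities

**Theorem 1.** *There are absolute constants $c,C,n_0>0$ such that, for $n\ge1$,*

$$N(n;\mathcal G_{a,b})\le Cb\,\frac n\sigma\min\Big(n,\frac1a\Big),\tag{3.1}$$

*and, if $a\le1/4$, $b\ge2$ and $n\ge n_0$,*

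$$N(n;\mathcal G_{a,b})\ge c\,\frac n\sigma\min\Big(n,\frac1a\Big).\tag{3.2}$$

When $a>0$ the risks can be compared with no loss of a constant factor.

**Theorem 2.** *There is an absolute constant $C$ such that, for $a>0$, every problem in $\mathcal G_{a,b}$ and every $n>0$,*

$$M_R\Big(\frac{Cb}{a\sigma}\,n\Big)\le M_T(n)\le M_R(n).$$

### 3.2. A change of convergence rate

For $a=0$, Theorem 1 gives the order $n^2/\sigma$. The reason is geometric. Consider faint activity of total mass $\eta$ in and around a gap between two bright bodies. Lines through the gap carry no bright background, but their counts need not reveal the depth of the faint activity. A conventional scanner must then use lines through the bodies, which give information of order $\eta^2$. A TOF scanner can use the lines through the gap, which give information of order $\eta$.

Take the gap to be $U=\{x\in D:|x_1|<1/10\}$.

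**Theorem 3.** *Fix $\sigma$. There are infinitely differentiable densities $g_0,f_+,f_-$, compactly supported inside $D$, with $g_0=0$ on $U$, for which the following hold.*

(i) *For estimating $\vartheta\in[-\frac12,\frac12]$ in the family $(1-\vartheta^2)g_0+\vartheta^2f_{{\rm sign}\,\vartheta}$,*

$$r_T(n)\asymp n^{-1/2},\qquad r_R(n)\asymp n^{-1/4}.$$

(ii) *Let $\mathcal K$ be a convex, uniformly bounded set of densities that is compact in $L_2(D)$ and contains $f_\pm$. Let $0<\eta_n\le1/2$. For estimating $f|_U$ in $L_2(U)$ when $g=(1-\eta_n)g_0+\eta_nf$ with $f\in\mathcal K$,*

$$r_T(n)\to0\iff n\eta_n\to\infty,\qquad r_R(n)\to0\iff n\eta_n^2\to\infty.$$

For example, $\mathcal K$ can be the set of densities in a sufficiently large closed Hölder ball.

### 3.3. Arbitrary densities

One might expect a still larger gain from very concentrated sources. In fact the exponent 2 cannot be exceeded. This follows from a reverse form of the inequality $\|Rh\|_1\le\|Th\|_1$.

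**Theorem 4.** *There are constants $c_\sigma,C_\sigma>0$, depending only on $\sigma$, with the following properties.*

(i) *If $h$ is supported in $D$ and $0<\|h\|_1\le1$, then*

$$\|Th\|_1\le C_\sigma\|Rh\|_1\log\frac e{\|Rh\|_1}.\tag{3.3}$$

(ii) *For all large $n$,*

$$c_\sigma n^2\le N(n;\mathcal G_{\rm all})\le C_\sigma n^2\log^2n.$$

### 3.4. Approximate lines

**Theorem 5.** *In Model B, fix $\sigma,\tau>0$. Let $\mathcal G$ be any set of densities on $D$ containing some $\mathcal G_{a,b}$ with $a<1<b$. Then, as $n\to\infty$,*

$$N(n;\mathcal G)=n\exp\left\{\Big(\log\Big(1+\frac{\tau^2}{\sigma^2}\Big)+o(1)\Big)\frac{\log n}{\log\log n}\right\}.\tag{3.4}$$

Transverse error therefore has two effects. The largest gain $N/n$ becomes unbounded even for nearly uniform densities, and even when $\sigma$ is much larger than $\tau$. But it is $n^{o(1)}$ even for arbitrary densities, so TOF cannot change the exponent of a polynomial rate or the order of a logarithmic one.

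## 4. Comparison with Earlier Work

### 4.1. Zhang, and Bickel and Ritov

Zhang's Theorem 5 compares two kernel estimators and finds a variance ratio of order $\sigma$. Theorem 2 shows that, for densities bounded above and below, no problem and no procedure can gain more than a factor of order $1/\sigma$ in counts. Theorem 3 shows that the equality of rates does not extend to all subproblems of his classes, since the family in part (i) lies in those classes once their radius is large enough. Theorem 5 answers the question in his Section 4.4 in the worst-case sense (2.1).

### 4.2. Johnstone and Silverman

Johnstone and Silverman (1990) obtained the rate $n^{-p/(p+2)}$ for integrated squared error without TOF. Under their restriction on the radius, their ellipsoids consist of densities bounded away from zero and infinity. By Theorem 2 the rate with TOF is the same. Their use of a fixed sample size does not matter here: for bounded targets, the risk with exactly $n$ events lies between the Poisson risks at $2n$ and $n/2$, up to exponentially small terms.

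### 4.3. Tomitani and Budinger

The usual estimate of the TOF gain is the ratio of object size to timing resolution. It comes from variance calculations for a uniform object (Tomitani (1981), Budinger (1983)). Vunckx et al. (2010) evaluated the gain for other objects through Fisher information. Surti (2015) reviews evidence that it depends on the task, and Fang et al. (2026) give an approximate count equivalence for Gaussian event responses. Theorem 1 shows that the classical order holds for all tasks at bounded contrast, and that the largest gain grows like $1/a$ as the minimum activity falls. I know of no earlier bounds on the TOF gain that are uniform over problems.

### 4.4. Sources of the methods

The principle of Lemma 5.1 is not new. It is a version, with an additive error, of the tensorisation of the *less noisy* order of Körner and Marton (1977). See Polyanskiy and Wu (2017), and Makur and Polyanskiy (2018) for the $\chi^2$ characterisation. Its proof also uses the median device of Nemirovski and Yudin (1983) and the embedding of Schoenberg (1938).

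It is classical that the support theorem for the Radon transform can fail for nonconvex obstacles (see Helgason (1999)), and this underlies the gap example. The multiplier identity in Section 5.4 is the frequency–distance relation in the linogram coordinates of Edholm and Herman (1987). Andersson and Boman (2014) use related moment identities for local stability estimates. The Hermite bounds in Section 5.5 follow a standard method for normal mixtures; see Wu and Yang (2020).

### 4.5. Some remarks

1. $N(n;\mathcal G)$ measures the largest benefit. The problems attaining (3.2) and (3.4) depend on $n$, and a given problem may gain much less.
2. I do not know whether the logarithms in Theorem 4 are needed.
3. Supremum-norm loss, attenuation, scatter and three-dimensional acquisition are not treated.

## 5. Proofs of the Results

The letters $c,C$ denote positive constants that may change from line to line. We write $\hat h(\xi)=\int e^{-i\xi\cdot x}h(x)\,dx$. For $W=R$ or $T$, the Fisher information at $g$ in the direction $h$ is

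$$I_W(h|g)=\int\frac{(Wh)^2}{Wg},\qquad 0/0=0.$$

### 5.1. Reduction to information inequalities

The two lemmas of this subsection hold in both models.

**Lemma 5.1.** *Let $\mathcal G$ be convex, $G\ge1$ and $\delta\ge0$. Suppose that*

$$I_T(h|g)\le G\,I_R(h|g)+\delta\qquad\text{whenever }g\in\mathcal G,\ |h|\le g.\tag{5.1}$$

(i) *If $\delta=0$, then $M_R(Gn)\le M_T(n)$ for every problem in $\mathcal G$.*

(ii) *If $\delta\le10^{-5}/n$, then $N(n;\mathcal G)\le80Gn$.*

**Proof.** Put a finitely supported prior on $\mathcal G$, and let $f$ be a real function on its support with $|f|\le1/2$. Write $\mathcal B_W(n;f)$ for the Bayes risk of estimating $f(g)$ under squared error. Set

$$\bar g=Eg,\qquad h=E[(f(g)-Ef(g))\,g].$$

Then $\bar g\in\mathcal G$ and $|h|\le\bar g$. One event $Y$ from $W$ moves the posterior mean of $f$ by $Wh(Y)/W\bar g(Y)$. It therefore reduces the expected posterior variance by exactly $I_W(h|\bar g)$.

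Let a *thinned event* be a TOF event with probability $1/G$ and a blank otherwise. It reduces the expected posterior variance by $I_T/G\le I_R+\delta/G$.

Start with $m$ thinned events and replace them one at a time by conventional events. At each replacement, apply the preceding comparison to the posterior given the other $m-1$ events. The Bayes risk increases by at most $\delta/G$ each time. Averaging over $m\sim{\rm Poisson}(Gn)$ gives

$$\mathcal B_R(Gn;f)\le\mathcal B_T(n;f)+n\delta.\tag{5.2}$$

Next, $M_W(n)$ is the supremum of the Bayes risks over finitely supported priors. Indeed, the experiment is dominated by the law $P_*$ of a Poisson process with positive integrable intensity. Estimators with values in a closed ball containing the range of $\psi$ form a weakly compact convex set in the Hilbert-valued space $L_2(P_*)$. On this set each risk is convex and, by bounded convergence, norm continuous. Hence it is weakly lower semicontinuous. The minimax theorem of Fan (1953) applies to functions that are convex and lower semicontinuous on a compact convex set and concave in the other variable, and it gives the assertion.

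If $\delta=0$, then (5.2) holds for all real $f$ by scaling. Summing over the coordinates of $\psi$ proves (i).

For (ii), let $\varepsilon>r_T(n)$. Split $80n$ TOF counts at random into 80 independent samples. From each, form an estimate that is within $\varepsilon$ with probability at least $3/4$. Select one lying within $2\varepsilon$ of more than half of the estimates, if there is one. By Hoeffding's inequality, the result is within $3\varepsilon$ of $\psi(g)$ except with probability $e^{-10}$.

Put $d=30\varepsilon$. The Gaussian kernel is positive definite, so there is a continuous map $\Phi$ into the unit sphere of a separable Hilbert space with

$$\|\Phi(x)-\Phi(y)\|^2=2\big(1-e^{-\|x-y\|^2/(2d^2)}\big).$$

For the target $\Psi=\Phi\circ\psi$ we obtain $M_T(80n)\le0.01+2e^{-10}$.

Given a finitely supported prior, let $Z$ be standard normal on the span of the corresponding values of $\psi$. Let $\alpha$ be independent and uniform on $[0,2\pi]$, and put $f=\frac12\cos(\langle Z,\psi\rangle/d+\alpha)$. Then

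$$\|\Psi(g)-\Psi(g')\|^2=8E_{Z,\alpha}(f(g)-f(g'))^2.$$

A Bayes risk is half the mean squared distance between two independent posterior draws. So the Bayes risk for $\Psi$ is $8E_{Z,\alpha}\mathcal B_W(\,\cdot\,;f)$. By (5.2), the target $\Psi$ has

$$M_R(80Gn)\le0.01+2e^{-10}+640n\delta<0.02.$$

Thus some conventional estimator satisfies $\|\hat\Psi-\Psi(g)\|<0.3$ with probability at least $3/4$, for every $g\in\mathcal F$. Let $\hat\psi$ be the first point $x$ of a fixed dense sequence with $\|\Phi(x)-\hat\Psi\|<0.3$. On that event such a point exists, and

$$\|\Phi(\hat\psi)-\Phi(\psi(g))\|^2<0.36<2(1-e^{-1/2}).$$

Hence $\|\hat\psi-\psi(g)\|<30\varepsilon$. Let $\varepsilon\downarrow r_T(n)$. ∎

**Lemma 5.2.** *Let $g\pm h$ be densities.*

(i) *If $nI_W(h|g)<1/8$, then every problem containing $g\pm h$ has $r_W(n)\ge\frac12\|\psi(g+h)-\psi(g-h)\|$.*

(ii) *If $g\pm h$ belong to a convex set $\mathcal G$ and $nI_T(h|g)\ge3$, then*

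$$N(n;\mathcal G)\ge\frac n{24}\,\frac{I_T(h|g)}{I_R(h|g)}.$$

**Proof.** Let $H^2=\int\big(\sqrt{W(g+h)}-\sqrt{W(g-h)}\big)^2$. The square of the sum of the two roots lies between $2Wg$ and $4Wg$, so $I_W\le H^2\le2I_W$. The Hellinger affinity of the two Poisson processes is $e^{-nH^2/2}$.

In (i), their total variation distance is at most $(1-e^{-nH^2})^{1/2}<1/2$. No test then has both errors at most $1/4$, and the claim follows.

In (ii), shrink $h$ until $nI_T=3$. This leaves the ratio unchanged. Consider the two-point problem $\psi(g\pm h)=\pm1$. Each error of the TOF likelihood ratio test is at most the affinity, which is at most $e^{-3/2}<1/4$. So $r_T(n)=0$. By (i), $r_R(N)\ge1$ for $N<1/(8I_R)$. ∎

### 5.2. Upper bounds for bounded densities

We use the following consequence of the projection theorem:

$$\|Rh\|_2^2=\frac1{2\pi^2}\int\frac{|\hat h(\xi)|^2}{|\xi|}\,d\xi.\tag{5.3}$$

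**Lemma 5.3.** *There is an absolute constant $C$ such that $I_T(h|g_*)\le C\sigma^{-1}I_R(h|g_*)$ for all bounded $h$ supported in $D$.*

**Proof.** Fix a line whose chord is $J=[-w,w]$, and write $v=h_\ell$. Put

$$f=\frac{\phi_\sigma\star v}{\phi_\sigma\star1_J},\qquad F=\phi_\sigma\star f,\qquad q=\int f^2\,(\phi_\sigma\star1_J)=\int_JFv.$$

The function $f$ is bounded. With $Z$ standard normal, $F(u)=Ef(u+\sigma Z)$ and $\sigma F'(u)=E[Zf(u+\sigma Z)]$. Bessel's inequality gives

$$\int_J(F^2+\sigma^2F'^2)\le\int_JEf(u+\sigma Z)^2\,du=q.$$

On $J$ write $F=\bar F+F_0$, where $\bar F$ is the mean. Reflect $F_0$ across the endpoints to $[-3w,3w]$. Multiply it by the piecewise linear function that equals one on $J$ and vanishes outside $(-3w,3w)$, and call the result $F_1$. Poincaré's inequality $\int_JF_0^2\le Cw^2\int_JF'^2$ controls the term containing the derivative of the cutoff. Hence, uniformly in $w$,

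$$\int_{\mathbb R}(F_1^2+\sigma^2F_1'^2)\le Cq.$$

Now $q=\bar F\int v+\int F_1v$ and $2w\bar F^2\le q$. The Cauchy–Schwarz and Plancherel relations give

$$q\le\frac{(\int v)^2}{w}+C\int\frac{|\hat v(\omega)|^2}{1+\sigma^2\omega^2}\,d\omega.$$

Integrate over lines. The left side gives $I_T(h|1_D)$ and the first term on the right gives $2I_R(h|1_D)$. The last term gives a constant times

$$\frac1\pi\int_0^\pi\!\!\int\frac{|\hat h(\xi)|^2}{1+\sigma^2(\xi\cdot e_\theta)^2}\,d\xi\,d\theta=\int\frac{|\hat h(\xi)|^2}{\sqrt{1+\sigma^2|\xi|^2}}\,d\xi\le\frac{2\pi^2}\sigma\|Rh\|_2^2.$$

Finally, $R1_D\le2$, so $\|Rh\|_2^2\le2I_R(h|1_D)$. ∎

**Proof of Theorem 2 and of (3.1).** Let $g\in\mathcal G_{a,b}$ and $|h|\le g$. Then $I_R(h|g_*)\le bI_R(h|g)$.

If $a>0$, then also $I_T(h|g)\le I_T(h|g_*)/a$. So (5.1) holds with $G=Cb/(a\sigma)$ and $\delta=0$. Lemma 5.1 gives Theorem 2 and $N\le Cbn/(a\sigma)$.

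For any $a\ge0$ and $\delta>0$, on the set where $Tg<\delta Tg_*$ we have $(Th)^2/Tg\le Tg\le\delta Tg_*$. Therefore

$$I_T(h|g)\le\delta+\delta^{-1}I_T(h|g_*)\le\delta+\frac{Cb}{\sigma\delta}I_R(h|g).$$

Taking $\delta=10^{-5}/n$ in Lemma 5.1 gives $N\le Cbn^2/\sigma$. ∎

### 5.3. The gap between two bodies

Put

$$\Omega_0=\{0.5\le|x_1|\le0.6,\ |x_2|\le0.1\},\qquad\Omega=\{0.4\le|x_1|\le0.7,\ |x_2|\le0.2\}.$$

Fix a smooth density $g_0\le2/\pi$, compactly supported inside $D$, that vanishes on $U$ and is positive on $\Omega$. This is possible because $D\setminus U$ has area greater than $\pi/2$.

Fix smooth even functions $\zeta$ and $\rho\not\equiv0$ with values in $[0,1]$. Let $\zeta=1$ on $[-0.5,0.5]$, let $\zeta$ be supported in $[-0.6,0.6]$, and let $\rho$ be supported in $[-0.1,0.1]$. Define

$$h_0(x)=\zeta(x_1)v(x_2),\qquad v(y)=\rho(y)\sin(y/\sigma).$$

Let $\mathcal E$ be the set of lines $x_1=p+qx_2$ with $|p|+|q|<0.1$. It has positive measure, and the chords of these lines lie in $U$.

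**Lemma 5.4.** *We have $Rh_0=0$ on $\mathcal E$ and, with constants independent of $\sigma\le1$,*

$$I_R(h_0|g_0)\le C\sigma,\qquad\int_{\mathcal E}\int(Th_0)^2\,dt\,d\ell\ge c.$$

**Proof.** Suppose that $\ell$ misses $\Omega_0$. The connected set $\ell\cap\{|x_2|\le0.1\}$ then lies in $\{|x_1|>0.6\}$ or in $\{|x_1|<0.5\}$. In the first case $h_0$ vanishes on $\ell$. In the second, $\ell$ is not horizontal and $Rh_0(\ell)$ is a multiple of $\int v=0$. Thus $Rh_0$ vanishes on all lines missing $\Omega_0$, including those in $\mathcal E$.

A line that meets $\Omega_0$ has a segment of length $0.2$ in $\Omega$, so $Rg_0\ge c$ on such lines. Let $V(y)=\int_{-\infty}^yv$. It is supported in $[-0.1,0.1]$, and integration by parts gives $|V|\le C\sigma$. By (5.3),

$$I_R(h_0|g_0)\le C\|Rh_0\|_2^2\le C\int\frac{|\hat v(\omega)|^2}{|\omega|}\,d\omega\le C\|v\|_2\|V\|_2\le C\sigma.$$

On a line in $\mathcal E$, the function $h_0$ is a translate of $v(\kappa u)$ with $0<\kappa\le1$. By scaling, Plancherel's identity and Jensen's inequality,

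$$\int(Th_0)^2dt=\kappa^{-1}\|\phi_{\kappa\sigma}\star v\|_2^2\ge\|\phi_\sigma\star v\|_2^2\ge\|v\|_2^2\exp\Big(-\frac{\sigma^2\|v'\|_2^2}{\|v\|_2^2}\Big).$$

Here $\sigma\|v'\|_2\le C$. Also $\|v\|_2\ge c$, because this norm is positive and continuous in $\sigma\in(0,1]$ and tends to $\|\rho\|_2/\sqrt2$ as $\sigma\to0$. ∎

**Proof of (3.2).** For $a\le\eta\le1/4$ with $\eta>0$, take

$$g=(1-2\eta)g_0+2\eta g_*,\qquad h=\eta h_0/\pi.$$

Then $g\pm h\in\mathcal G_{a,2}$. On $\mathcal E$ we have $Tg\le2\eta/\pi$, and everywhere $g\ge g_0/2$. Lemma 5.4 gives

$$I_T(h|g)\ge c_1\eta,\qquad I_R(h|g)\le C\sigma\eta^2.$$

Choose $\eta=\max(a,3/(c_1n))$, which is admissible for $n\ge12/c_1$. Lemma 5.2(ii) gives $N\ge cn/(\sigma\eta)$. This completes the proof of Theorem 1. ∎

**Proof of Theorem 3.** Let $g_1$ be a smooth density, compactly supported inside $D$ and positive on the support of $h_0$. Choose $\lambda>0$ with $\lambda|h_0|\le g_1$, and set $f_\pm=g_1\pm\lambda h_0$.

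For $\eta\le1/2$ and $0<\gamma\le1$, the pair $g=(1-\eta)g_0+\eta g_1$, $h=\gamma\eta\lambda h_0$ satisfies

$$I_T(h|g)\le\gamma^2\eta,\qquad I_R(h|g)\le C\gamma^2\eta^2.\tag{5.4}$$

In each part of the theorem the densities are uniformly bounded. Theorem 1 therefore gives

$$r_R(Cm^2)\le30\,r_T(m),\qquad m\ge1,\tag{5.5}$$

with $C$ independent of $\eta_n$.

(i) Let $Y$ be the number of events with line in $\mathcal E$. Since $Rg_0=Rh_0=0$ there, $Y$ is Poisson with mean $np_0\vartheta^2$, where $p_0=\int_{\mathcal E}Rg_1>0$. We have $E(\sqrt Y-\sqrt{EY})^2\le1$. So $(Y/(np_0))^{1/2}$ estimates $|\vartheta|$ with mean squared error at most $1/(np_0)$.

Given $Y$, these TOF events are independent with density $1_{\mathcal E}Tf_\pm/p_0$, according to the sign of $\vartheta$. By Lemma 5.4 the two densities differ, so their affinity $\kappa$ is less than one. The likelihood ratio test gets the sign wrong with probability at most $E\kappa^Y=e^{-cn\vartheta^2}$. Hence

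$$E(\hat\vartheta-\vartheta)^2\le C/n+8\vartheta^2e^{-cn\vartheta^2}\le C/n,$$

and $r_T(n)\le Cn^{-1/2}$.

Next use (5.4) with $\gamma=1$ and $\eta=\vartheta^2=cn^{-1/2}$. Lemma 5.2(i) gives $r_R(n)\ge cn^{-1/4}$. The two remaining bounds follow from (5.5).

(ii) Suppose that $n\eta_n$, or $n\eta_n^2$, is bounded along a subsequence. Then (5.4), with a small fixed $\gamma$, and Lemma 5.2(i) keep $r_T(n)$, or $r_R(n)$ respectively, away from zero along it.

Conversely, let $S_1,S_2,\ldots$ be the intersections of $\mathcal E\times\mathbb R$ with the rational boxes in $(\theta,s,t)$. Put

$$\Delta(f,f')=\sum_i2^{-i}\Big|\int_{S_i}T(f-f')\Big|.$$

If $\Delta(f,f')=0$, then $\phi_\sigma\star(f-f')_\ell=0$, and so $(f-f')_\ell=0$, for almost every $\ell\in\mathcal E$. Each point of $U$ lies on lines of $\mathcal E$ for an interval of directions. By Fubini's theorem, $f=f'$ almost everywhere on $U$. Since $\Delta$ is continuous on the compact set $\mathcal K\times\mathcal K$, it follows that $\|f-f'\|_{L_2(U)}\to0$ uniformly as $\Delta(f,f')\to0$.

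The TOF count in $S_i$, divided by $n\eta$, is unbiased for $\int_{S_i}Tf$ and has variance at most $1/(n\eta)$. An approximate minimum distance estimator over a countable dense subset of $\mathcal K$ therefore has $E\Delta(\hat f,f)\le3(n\eta)^{-1/2}$. Thus $r_T(n)\to0$ whenever $n\eta\to\infty$. The assertion for $R$ follows from (5.5) with $m=\sqrt{n/C}$. ∎

### 5.4. Arbitrary densities

We control lines of moderate intensity by a singular integral estimate. On very bright lines, an integral-geometric identity shows that the activity is, on average, concentrated near a single point, so the position adds little.

Let $\Lambda$ be the set of lines $x_1=p+qx_2$ with $|q|\le1$ that meet $D$. Its measure is at most 2. For a function $\beta$ of one variable, write $(\beta h)(x)=\beta(x_2)h(x)$.

**Lemma 5.5.** *Let $\beta\in C_c^\infty(-2,2)$ be complex-valued, with derivatives of orders $0$ to $3$ bounded by one. Let $h$ be bounded and supported in $D$, with $\|h\|_1\le1$ and $\varepsilon=\|Rh\|_1>0$. Then, with an absolute constant $C$,*

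$$\int_\Lambda|R(\beta h)|\,d\ell\le C\varepsilon\log(e/\varepsilon).$$

**Proof.** Define, on the whole $(p,q)$ plane,

$$Lh(p,q)=\int h(p+qy,y)\,dy=(1+q^2)^{-1/2}Rh.$$

Since $d\ell=\pi^{-1}(1+q^2)^{-3/2}dp\,dq$,

$$\iint\frac{|Lh|}{1+q^2}\,dp\,dq=\pi\varepsilon.\tag{5.6}$$

Let $S$ be the Fourier multiplier with symbol $\beta(\omega_2/\omega_1)$. This symbol is smooth away from the origin and homogeneous of degree zero. Its derivatives up to order three are bounded on the unit circle by an absolute constant. By the Mihlin–Hörmander theorem (Grafakos (2014), Theorem 6.2.7), $S$ is bounded on $L_3$ and

$$|\{|Sf|>\lambda\}|\le C\|f\|_1/\lambda.$$

The dyadic pieces of its kernel are bounded by $C4^j(1+2^j|z|)^{-3}$, $j\in\mathbb Z$. Away from the origin the kernel is therefore bounded by $C|z|^{-2}$.

We claim that

$$L(\beta h)=S\,Lh.\tag{5.7}$$

Let $\tilde h$ denote the Fourier transform in $x_1$ alone. Choose a Schwartz function $k$ with $\hat k=1$ near zero. Put $k_\eta(x)=\eta k(\eta x)$ and $h^\eta=h-k_\eta\star h$, with convolution in the first variable. The Fourier transform of $Lh^\eta$ is

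$$2\pi|\omega_1|^{-1}\,\widetilde{h^\eta}(\omega_1,\omega_2/\omega_1),$$

which is square integrable. This proves (5.7) for $h^\eta$.

Now $|Lh|\le C\|h\|_\infty/(1+|q|)$, and $Lh$ vanishes for $|p|>1+|q|$. So $Lh\in L_3$. For any $f\in L_3(\mathbb R^2)$ we have $k_\eta\star f\to0$ in $L_3$ as $\eta\to0$, by Young's inequality and density. Hence $Lh^\eta=Lh-k_\eta\star Lh\to Lh$ in $L_3$. The same holds for $\beta h$, and (5.7) follows.

Split $Lh=f_1+f_2$, where $f_1$ is the restriction to $|q|\le2$. By (5.6), $\|f_1\|_1\le5\pi\varepsilon$. By (5.6) and the kernel bound, $|Sf_2|\le C\varepsilon$ on $|q|\le1$. Since $\Lambda$ has finite measure,

$$|\{\ell\in\Lambda:|R(\beta h)|>\lambda\}|\le\min(2,C\varepsilon/\lambda),\qquad\lambda>0.\tag{5.8}$$

Let $w=R|h|$. On the lines with $w\le1/\varepsilon$ we have $|R(\beta h)|\le1/\varepsilon$. Integrating (5.8) over $0<\lambda\le1/\varepsilon$ bounds their contribution by $C\varepsilon\log(e/\varepsilon)$.

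For the remaining lines put

$$Q(\ell)=\iint|u-u'|\,|h_\ell(u)|\,|h_\ell(u')|\,du\,du'.$$

The Blaschke–Petkantschin formula $dx\,dx'=|u-u'|\,du\,du'\,ds\,d\theta$ (see Santaló (1976)) gives $\int Q\,d\ell=\|h\|_1^2/\pi\le1$. Writing $\beta_\ell$ for $\beta(x_2)$ along $\ell$, we have

$$w\,R(\beta h)-R(\beta|h|)\,Rh=\iint(\beta_\ell(u)-\beta_\ell(u'))\,h_\ell(u)\,|h_\ell(u')|\,du\,du'.$$

Hence $|R(\beta h)|\le|Rh|+Q/w$. The lines with $w>1/\varepsilon$ therefore contribute at most $2\varepsilon$. ∎

**Proof of Theorem 4.** (i) The operator $R$ is injective, and $R$ and $T$ are contractions in $L_1$. By truncation we may assume that $h$ is bounded. By rotation through a right angle, it suffices to bound the integral over $\Lambda$.

Fix $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, and let $\beta_j(y)=\chi(y)e^{i\pi jy/2}$ for $j\in\mathbb Z$. For $\ell\in\Lambda$,

$$\int|Th(\ell,t)|\,dt=\int F(u)h_\ell(u)\,du,\qquad F=\phi_\sigma\star{\rm sign}\,Th(\ell,\cdot).$$

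The derivatives of $F$ up to order five are bounded by $C\sigma^{-5}$. Along $\ell$, the coordinate $u$ is an affine function of $y=x_2$ with slope at most $\sqrt2$. So the Fourier coefficients of $\chi(y)F(u(y))$ on $[-2,2]$ are bounded by $C\sigma^{-5}(1+|j|)^{-5}$. It follows that

$$\int|Th(\ell,t)|\,dt\le C\sigma^{-5}\sum_j(1+|j|)^{-5}|R(\beta_jh)(\ell)|.$$

Lemma 5.5 applies to $\beta_j$ after division by $C(1+|j|)^3$. Integrating over $\Lambda$ and summing over $j$ proves (3.3).

(ii) The lower bound follows from Theorem 1. For the upper bound, let $g$ be any density and let $|h|\le g$, $h\ne0$. Put $x=I_R(h|g)^{1/2}\le1$. The Cauchy–Schwarz inequality gives $\|Rh\|_1\le x$. Since $x\log(e/x)$ increases on $(0,1]$,

$$I_T(h|g)\le\|Th\|_1\le y,\qquad y:=C_\sigma x\log(e/x).$$

Let $0<\delta<1$. If $y>\delta$, then $x\ge(\delta/(2C_\sigma))^2$, because $x\log(e/x)\le2\sqrt x$. In that case

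$$y\le y^2/\delta\le C'_\sigma\delta^{-1}\log^2(e/\delta)\,x^2.$$

So in all cases (5.1) holds with $G=C'_\sigma\delta^{-1}\log^2(e/\delta)$. Apply Lemma 5.1 with $\delta=10^{-5}/n$. ∎

### 5.5. Approximate lines

We now work in Model B, and constants may depend on $\sigma$ and $\tau$. Put $\Gamma=1+\tau^2/\sigma^2$.

Let $g$ be a density on $D$ and let $|h|\le g$. Move the origin to the mean of $g$. For each $\theta$ this translates the observation, so $I_R$ and $I_T$ are unchanged. The coordinates $s=x\cdot e_\theta^\perp$ and $u=x\cdot e_\theta$ now have mean zero under $g$ and are bounded by 2.

Write $\langle\cdot\rangle$ for the average over $\theta$, and define

$$\mu_{ij}(\theta)=\int\Big(\frac s\tau\Big)^i\Big(\frac u\sigma\Big)^jh\,dx,\qquad A_k=\frac{\langle\mu_{k0}^2\rangle}{k!},\qquad B_k=\sum_{i+j=k}\frac{\langle\mu_{ij}^2\rangle}{i!\,j!}.$$

**Lemma 5.6.** *With constants independent of $g$, $h$ and $k$,*

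$$e^{-C\sqrt k}A_k\le I_R(h|g)\le C\sum_lA_l,\qquad e^{-C\sqrt k}B_k\le I_T(h|g)\le C\sum_lB_l.$$

**Proof.** We treat $T$. The proof for $R$ omits the second coordinate.

Fix $\theta$. Given the emission point, the standardised observation $y$ is normal with mean $m=(s/\tau,u/\sigma)$ and identity covariance. Relative to the standard normal law, $Tg$ has density $\int e^{m\cdot y-|m|^2/2}g\,dx$. This is at least $c$ by Jensen's inequality, since $m$ is bounded and has mean zero.

The corresponding density of $Th$ is $\sum\mu_{ij}H_i(y_1)H_j(y_2)/(i!\,j!)$, where the $H_i$ are the monic Hermite polynomials. Orthogonality gives the upper bound.

For standard normal $Z$ and real $v$, we have $EH_i(v+Z)=v^i$ and

$$EH_i(v+Z)^2=i!\sum_r\binom ir\frac{v^{2r}}{r!}\le i!\,e^{2|v|\sqrt i}.$$

Thus $\mu_{ij}$ is the integral of $H_i(y_1)H_j(y_2)$ against $Th$. By the Cauchy–Schwarz inequality, $\mu_{ij}^2/(i!\,j!)$ is at most $e^{C\sqrt{i+j}}$ times the information given $\theta$. Average over $\theta$ and sum the $k+1$ terms with $i+j=k$. ∎

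**Lemma 5.7.** *Put $z=x_1+ix_2$ and $\nu_{kr}=\int z^r\bar z^{k-r}h\,dx$. Then*

$$A_k=\frac1{k!\,(2\tau)^{2k}}\sum_{r=0}^k\binom kr^2|\nu_{kr}|^2,\qquad B_k\le\Gamma^kA_k.\tag{5.9}$$

*The inequality is an equality if $\nu_{kr}=0$ for $0<r<k$.*

**Proof.** Since $u+is=e^{-i\theta}z$, each of $u$ and $s$ is a combination of $e^{-i\theta}z$ and its conjugate, with coefficients of modulus $1/2$. Hence

$$s^{k-j}u^j=\sum_rc_{jr}\,e^{i(k-2r)\theta}z^r\bar z^{k-r},\qquad|c_{jr}|\le2^{-k}\binom kr,$$

with equality when $j=0$ or $r\in\{0,k\}$. The exponentials are orthonormal for the average over $[0,\pi)$. Therefore

$$\langle\mu_{k-j,j}^2\rangle=\tau^{-2k}(\tau/\sigma)^{2j}\sum_r|c_{jr}|^2|\nu_{kr}|^2.$$

The assertions follow from the binomial theorem. ∎

**Proof of Theorem 5.** For the upper bound we may take $\mathcal G=\mathcal G_{\rm all}$. Since $\|h\|_1\le1$, we have $B_k\le C^k/k!$. Lemmas 5.6 and 5.7 give, for every integer $K$,

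$$I_T(h|g)\le C(K+1)\Gamma^Ke^{C\sqrt K}I_R(h|g)+C\sum_{k>K}\frac{C^k}{k!}.$$

By Stirling's formula, the last term is at most $10^{-5}/n$ for some $K=(1+o(1))\log n/\log\log n$. Lemma 5.1(ii) gives the upper bound in (3.4).

For the lower bound we may take $\mathcal G=\mathcal G_{a,b}$. Put $\lambda=\min(1-a,b-1)$ and, for $k\ge1$, let

$$g=g_*,\qquad h=\lambda g_*\,{\rm Re}\,z^k.$$

Then $g\pm h\in\mathcal G_{a,b}$. The moment $\nu_{lr}$ vanishes unless $l=k+2j$ with $j\ge0$ and $r\in\{j,k+j\}$. In that case it equals $\lambda/(2(k+j+1))$. By (5.9),

$$A_k=\frac{\lambda^2}{2(k+1)^2\,k!\,(2\tau)^{2k}},\qquad B_k=\Gamma^kA_k,$$

and

$$\frac{A_{k+2j}}{A_k}\le\frac{(2\tau)^{-4j}}{(j!)^2}\prod_{r=1}^j\frac{k+j+r}{k+r}\le\frac{(2\tau)^{-4j}}{(j!)^2}\binom{2j}j\le\frac{(4\tau^4)^{-j}}{(j!)^2}.$$

All other $A_l$ vanish. Lemma 5.6 now gives

$$I_R(h|g)\le CA_k,\qquad I_T(h|g)\ge e^{-C\sqrt k}\Gamma^kA_k=e^{-k\log k+O(k)}.$$

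Fix $0<\varepsilon<1$ and take $k=\lfloor(1-\varepsilon)\log n/\log\log n\rfloor$. Then $nI_T(h|g)\ge3$ for large $n$, and Lemma 5.2(ii) yields

$$N(n;\mathcal G)\ge cn\,\Gamma^ke^{-C\sqrt k}.$$

Since $\varepsilon$ is arbitrary, (3.4) follows. ∎
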